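# A Cutting Plane Method with $2n$ Cuts and its Implications for Quantitative Helly Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the oracle's hyperplanes a cutting plane method has to keep. The method has a separation oracle for a convex set in a box of radius $R$ in $\mathbb{R}^n$. It may delete cuts but not aggregate them, and it runs until it finds a feasible point or its cuts leave no room for a ball of radius $\epsilon$. The method of Lee, Sidford and Wong keeps $O(n)$ cuts, and the smallest earlier bound we know is $25n$. We show that the threshold for a logarithmic dependence on $R/\epsilon$ is exactly $2n$. Let $\kappa=2nR/\epsilon$.

- **Upper bounds.** A deterministic method with $2n$ cuts makes $O(n^5\log\kappa)$ oracle calls. For $0<\delta\le1$, a method with $(2+\delta)n$ cuts makes $O(\delta^{-4}n\log\kappa)$ calls. Both use polynomially many real arithmetic operations.
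- **Lower bound.** A method with $2n-1$ cuts needs more than $R/(2\epsilon)-1$ calls, if the oracle's answers may depend on which cuts are kept.
- **Quantitative Helly theorem.** If finitely many convex sets in $\mathbb{R}^n$ have an intersection of volume $1$, then at most $2n$ of them have an intersection of volume at most $(Cn)^{n/2}$. This is tight up to the absolute constant $C$. The best earlier bound we know is $(Cn)^{3n/2}$.

## 1 Introduction

A cutting plane method encloses an unknown convex set in a polytope and shrinks the polytope using a separation oracle. Fast methods also delete constraints. Vaidya [19] showed that $O(n\log\kappa)$ oracle calls suffice even if only $O(n)$ constraints are kept. Lee, Sidford and Wong [14] obtained the same guarantee with nearly cubic overhead. Each constraint of their polytope is a facet of the initial box or a translate of an oracle hyperplane. Their applications rely on this, because the surviving hyperplanes supply the rank-one terms of a semidefinite solution or the extreme bases of a submodular function.

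How short can this list be? By Helly's theorem, the final certificate needs only $n+1$ constraints. It is less clear how many are needed to reach that certificate quickly.

We show that the answer is $2n$. With one cut fewer, the number of oracle calls can be forced to be exponential in $\log(R/\epsilon)$. With $(2+\delta)n$ cuts, for any fixed $\delta>0$, we recover Vaidya's oracle complexity. Running the same method on an explicit family of halfspaces determines the order of growth in the quantitative Helly theorem of Bárány, Katchalski and Pach [4].

### 1.1 Paper Organization

Section 2 states our results and Section 3 defines the model. Part I gives the method. Part II treats methods with fewer than $2n$ cuts and can be read on its own. Part III derives the Helly theorems from the lemmas of Part I.

## 2 Overview of Our Results

### 2.1 Cutting Plane Methods

The *budget* of a method is the largest number of cuts it holds when it calls the oracle (Definition 5). Throughout, $0<\epsilon<R$.

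**Theorem 1.** *Let $0\le k\le n-1$ be an integer and let $\rho=1+n/(k+1)$. There is a deterministic method with budget $2n+2k$ that makes $O(\rho^4n\log\kappa)$ oracle calls. It performs $n^{O(1)}\log\kappa$ exact arithmetic operations, including square roots. Between calls it stores only its cuts and $O(1)$ numbers per cut.*

Taking $k=0$ and $k=\lfloor\delta n/2\rfloor$ gives the upper bounds in the abstract. For fixed $\delta$ and $R/\epsilon\ge n^{\Omega(1)}$, the second matches the lower bound $\Omega(n\log(R/\epsilon))$ that holds for any budget [18].

**Theorem 2.** *Suppose the oracle's answers may depend on the method's current list of cuts.*

1. *If $\epsilon\le R/(\sqrt n+1)$, a method with budget $n-1$ can be kept from ever finishing.*
2. *A method with budget $2n-1$ can be forced to make more than $R/(2\epsilon)-1$ calls.*
3. *There is a method with budget $n$ that makes at most $nR^2/\epsilon^2+1$ calls.*

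| Year | Method | Cuts kept | Oracle calls |
|---|---|---|---|
| 1989 | Vaidya [19] | $10^7n$ | $O(n\log\kappa)$ |
| 1997, 1998 | Anstreicher [2, 3] | $200n$, then $25n$ | $O(n\log\kappa)$ |
| 2015 | Lee, Sidford, Wong [14] | $2\cdot10^{12}n+1$ | $O(n\log\kappa)$ expected |
| 2020 | Jiang, Lee, Song, Wong [12] | $O(n)$ | $O(n\log\kappa)$ |
| | **This paper** | $(2+\delta)n$ | $O(\delta^{-4}n\log\kappa)$ |
| | **This paper** | $2n$ | $O(n^5\log\kappa)$ |
| | **This paper** (adaptive oracle) | $2n-1$ | more than $R/(2\epsilon)-1$ |

*Table 1: Methods that delete cuts without aggregating them.*

### 2.2 Quantitative Helly Theorems

**Theorem 3.** *Let $P\subset\mathbb{R}^n$ be the intersection of finitely many closed halfspaces. Suppose that $P$ is bounded and has nonempty interior.*

1. *At most $2n$ of the halfspaces have an intersection $Q$ with $\mathrm{vol}(Q)\le(40000\sqrt n)^n\,\mathrm{vol}(P)$.*
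2. *For every $0<\delta\le1$, at most $(2+\delta)n$ of them have an intersection $Q$ with $Q-y\subseteq18000\,\delta^{-2}n\,(P-y)$ for some $y\in P$.*

Section 8 extends the first statement to convex sets and recalls why it is tight. For the second statement, Brazitikos [7] obtained the factor $O(n^{3/2})$ with $O(n)$ sets.

| Year | Authors | Volume ratio for $2n$ sets |
|---|---|---|
| 1982 | Bárány, Katchalski, Pach [4] | $n^{2n^2}$ |
| 2016 | Naszódi [17] | $(Cn)^{2n}$, and a lower bound of $(cn)^{n/2}$ |
| 2017 | Brazitikos [6]; see also [1] | $(Cn)^{3n/2}$ |
| | **This paper** | $(Cn)^{n/2}$ |

*Table 2: Bounds in the quantitative Helly theorem for volume.*

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The *box* is $[-R,R]^n$. A *cut* is an affine function $s(x)=a^Tx+s(0)$ with $a\neq0$, which we identify with the halfspace $\{s\ge0\}$.

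### 3.2 Separation Oracles and Budgets

**Definition 4 (Separation Oracle).** Let $K$ be a convex subset of the box, possibly empty. Given $y\in\mathbb{R}^n$, a separation oracle either reports that $y\in K$ or returns a cut $s$ with $s(y)\le0$ and $s\ge0$ on $K$.

**Definition 5 (Budget).** A method with budget $q$ maintains a list of cuts, each a facet of the box or an answer of the oracle.

- At every oracle call, the list has at most $q$ entries. The answer is then appended.
- The method may delete entries at any time. A deleted answer comes back only if the oracle returns it again.
- The method finishes when the oracle accepts a query, or when the intersection of the box with the listed cuts contains no ball of radius $\epsilon$.

There is no restriction on how queries and deletions are chosen. Methods that weaken cuts by translating them, such as [19, 14], fit this definition because they can list the original cuts instead.

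# Part I: A Cutting Plane Method with $2n$ Cuts

## 4 Introduction

### 4.1 Previous Work

The methods in Table 1 delete a constraint when its leverage score falls below a small constant. The scores sum to at most $n$, so the budget is $n$ divided by that constant.

Aggregation leads to a different model. The ellipsoid method summarizes all past cuts in one matrix. The method of Yamnitsky and Levin [21] keeps $n+1$ inequalities, each a combination of many cuts. Rescaling methods [9] also accumulate past cuts in a matrix. Theorem 2 does not apply to these methods. The memory lower bounds of [16, 5] count bits instead of cuts and concern subquadratic memory, so they do not distinguish $n$ cuts from $2n$.

### 4.2 Challenges in Improving Previous Work

With about $2n$ cuts, there may be no unimportant constraint to delete. Consider the cube $[-1,1]^n$ and the central cut $\sum_ix_i\ge0$. Deleting a facet of the cube either makes the region unbounded or leaves a volume $\Theta(\sqrt n)$ times that of the cube. Deleting the new cut restores the cube. So we need a measure of progress that credits a step even when the polytope grows.

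### 4.3 Our Approach

We maintain positive weights under which the normals of the cuts sum to zero. We split the cuts into a *core* and a *reserve*, each of size about $n$. The core contributes to a determinant that bounds the volume. The reserve balances the core, and it enters the determinant only with small multipliers.

The reward for weight on a reserve cut has two parts:

- A linear part makes it profitable to insert a new cut with a small weight.
- A convex quadratic part makes it profitable to concentrate the weight on fewer cuts.

When the reserve is too large, we move along a linear dependency among its normals. If a weight reaches zero, we delete that cut. If a weight becomes large, we exchange that cut into the core.

Several ingredients are borrowed. The determinant is the one defining the $\ell_1$ Lewis position [15], which we compute by the iteration of Cohen and Peng [8]. Lee and Sidford [13] used Lewis weights to build barriers. The exchange step is a form of local search for D-optimal design [11]. Moving along a dependency is Carathéodory's argument, and choosing a direction of low curvature within a large subspace is a device from algorithmic discrepancy theory (see [10]).

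## 5 Preliminaries

### 5.1 Lewis Position

For nonzero $a_1,\dots,a_m\in\mathbb{R}^n$ and $c\in\mathbb{R}^m$, let
$$D(c)=\max\Big\{\det\Big(\sum_ja_jz_j^T\Big):\ z_j\in\mathbb{R}^n,\ \|z_j\|\le|c_j|\Big\}.$$
This function is nondecreasing in each $|c_j|$ and positively homogeneous of degree $n$. It is positive exactly when $\{a_j:c_j\ne0\}$ spans $\mathbb{R}^n$.

For $c\ge0$ and a positive definite matrix $M$, put
$$u_j=\frac{M^{-1}a_j}{\|M^{-1}a_j\|},\qquad\tau_j=c_j\|M^{-1}a_j\|.$$
We call $M$ a *Lewis matrix* for $c$ if
$$\sum_j\tau_ju_ju_j^T=I.\tag{1}$$
In that case $0\le\tau_j\le1$ and $\sum_j\tau_j=n$. Multiplying (1) by $M$ gives
$$M=\sum_jc_ja_ju_j^T.\tag{2}$$

**Lemma 6.** *Let $c\ge0$ with $D(c)>0$. Then $c$ has a Lewis matrix $M$, and the following hold.*

1. *$D(c)=\det M$.*
2. *For every $c'\in\mathbb{R}^m$, $\;D(c')\ge\det M\cdot\det\big(\sum_jc_j'\|M^{-1}a_j\|u_ju_j^T\big)$.*
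3. *For every $h\in\mathbb{R}^m$, $\;\|\sum_jh_j\tau_ju_ju_j^T\|_F^2\le\sum_j\tau_jh_j^2$.*
4. *Given $0<\zeta<1$, we can compute in $m^{O(1)}\log(2/\zeta)$ operations a vector $\tilde c$ with $e^{-\zeta}c\le\tilde c\le c$, and coefficients $x_j$ such that $(\sum_jx_ja_ja_j^T)^{1/2}$ is exactly a Lewis matrix for $\tilde c$.*

*Proof.* For a positive vector $x$ indexed by the support of $c$, let
$$H(x)=\sum_jx_ja_ja_j^T,\qquad T(x)_j=\frac{c_j}{(a_j^TH(x)^{-1}a_j)^{1/2}}.$$
If $x$ and $x'$ agree coordinatewise within a factor $\lambda$, then $T(x)$ and $T(x')$ agree within a factor $\sqrt\lambda$. Thus $T$ is a contraction in logarithmic coordinates, and it has a fixed point $x^*$. The matrix $M=H(x^*)^{1/2}$ satisfies (1).

Taking $z_j=c_j'u_j$ proves part 2, and hence $D(c)\ge\det M$. Conversely, if $\|z_j\|\le c_j$, the singular values of $M^{-1}\sum_ja_jz_j^T$ sum to at most $\sum_j\tau_j=n$. Their product is then at most $1$, which proves part 1.

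For part 3, the left side equals $\sum_{i,j}h_ih_j\tau_i\tau_j(u_i^Tu_j)^2$. Use $h_ih_j\le(h_i^2+h_j^2)/2$ and (1).

For part 4, start from $x_j=c_j^2$, so that $M^{-1}H(x)M^{-1}=\sum_j\tau_j^2u_ju_j^T$. By (1) and Cauchy–Schwarz, this matrix lies between $I/m$ and $I$. Hence $T(x)$ is within a factor $\sqrt m$ of $x^*$. After $O(\log(2m/\zeta))$ iterations, $x$ and $T(x)$ agree within a factor $e^{\zeta/2}$. The matrix $H(x)^{1/2}$ is exactly a Lewis matrix for the coefficients $c_jx_j/T(x)_j$. Scaling $x$ by $e^{-\zeta}$ scales these coefficients by $e^{-\zeta/2}$ and gives $\tilde c$. ∎

### 5.2 The Potential Function

Fix $k$, so that $\rho=(n+k+1)/(k+1)\ge2$. Set
$$L=2\rho,\qquad\theta=\frac1{1000\rho^3},\qquad\gamma=\theta L=\frac1{500\rho^2},\qquad\pi(r)=\frac{\max(|r|-\gamma,0)^2}{2\theta}.$$
The function $\pi$ is even, and its derivative is $(1/\theta)$-Lipschitz.

**Definition 7 (State).** A state consists of:

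- cuts $s_1,\dots,s_m$ with normals $a_j$, where repetitions are allowed;
- weights $w_j>0$ with $\sum_jw_ja_j=0$;
- multipliers $r_j\in[0,1]$ such that $c_j=w_jr_j$ satisfies $D(c)>0$;
- a partition of the indices into a core $B$, with $|B|\le n+k$, and a reserve $C$.

Since the weighted normals sum to zero, $\beta=\sum_jw_js_j(x)$ does not depend on $x$. Define
$$\Psi=\log D(c)-n\log(\beta/n),\qquad\Phi=\Psi-\sum_{j\in C}\pi(r_j),$$
with $\Psi=\Phi=+\infty$ if $\beta\le0$. We take $M,u_j,\tau_j$ from a Lewis matrix for $c$. We also write $t_j=w_j\|M^{-1}a_j\|$, so that $\tau_j=r_jt_j$.

**Lemma 8.** *Consider a state with $\beta>0$. Let $w'\ge0$ satisfy $\sum_jw_j'a_j=0$, let $r'$ be a real vector, and put*
$$E=\sum_j\big(w_j'r_j'\|M^{-1}a_j\|-\tau_j\big)u_ju_j^T.$$
*If $\|E\|_F\le1/2$, then for every $x\in\mathbb{R}^n$, replacing $(w,r)$ by $(w',|r'|)$ increases $\Psi$ by at least*
$$\mathrm{tr}\,E-\|E\|_F^2-\frac n\beta\sum_j(w_j'-w_j)s_j(x).$$
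*The sums may include a new cut, for which $w_j=\tau_j=0$.*

*Proof.* By Lemma 6, $\log D$ increases by at least $\log\det(I+E)$. This is at least $\mathrm{tr}\,E-\|E\|_F^2$, because $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. If the new value $\beta'$ is positive, then $-\log(\beta'/\beta)\ge-(\beta'-\beta)/\beta$. Otherwise $\Psi$ becomes $+\infty$. ∎

## 6 Our Cutting Plane Method

Sections 6.1 and 6.2 give five operations on a state with $\beta>0$, none of which decreases $\Phi$. Section 6.3 shows that a large potential yields a small polytope. Sections 6.4 and 6.5 combine these facts.

### 6.1 Centering

The *center* of a state is the point $y$ that minimizes $\|e\|$, where
$$e_j=\tau_j-\frac n\beta w_js_j(y).$$
The normal equations of this least squares problem are $\sum_je_jw_ja_j=0$. Let $\sigma=\gamma/(4\sqrt m)$.

**Lemma 9 (Centering).** *If $\|e\|>\sigma$, we can change the weights so that $\Phi$ increases by at least $\gamma^2/(64m)$.*

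*Proof.* Let $h=\sigma e/(2\|e\|)$ and $w_j'=w_j(1+h_j)$. These weights are positive, and $\sum_jw_j'a_j=0$ by the normal equations. In Lemma 8 we have $E=\sum_jh_j\tau_ju_ju_j^T$, so Lemma 6 gives $\|E\|_F^2\le\|h\|^2=\sigma^2/4$. Taking $x=y$, the increase is at least $h^Te-\sigma^2/4\ge\sigma^2/4$. ∎

### 6.2 Changing Constraints

We first add a cut. Part III needs the case where the cut narrowly fails to separate the center, so we allow this.

**Lemma 10 (Adding a Cut).** *Suppose $\|e\|\le\sigma$. Let $s$ be a cut with normal $a$ such that*
$$s(y)\le\frac{\gamma\beta}{2n}\|M^{-1}a\|.\tag{3}$$
*Then we can add $s$ to the reserve so that $\Phi$ increases by at least $\gamma^2/128$.*

*Proof.* Let $u=M^{-1}a/\|M^{-1}a\|$ and $\eta=\gamma/16$. Give the new cut the weight $\eta/\|M^{-1}a\|$ and the multiplier $\gamma$, which carries no penalty. Replace each old weight by $w_j(1+h_j)$, where
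$$h_j=-\eta\,r_j\,u_j^Tu.$$
The weights stay positive because $|h_j|\le\eta$. After multiplication by $M^{-1}$, the change in the weighted sum of normals is
$$\eta u+\sum_jh_jt_ju_j=\eta u-\eta\sum_j\tau_ju_ju_j^Tu=0.$$

In Lemma 8 we have $E=\sum_jh_j\tau_ju_ju_j^T+\gamma\eta uu^T$. By (1) and $r_j\le1$, we have $\sum_j\tau_jh_j^2\le\eta^2$. Lemma 6 therefore gives $\|E\|_F^2\le(1+\gamma)^2\eta^2\le2\eta^2$. Also $|h^Te|\le\eta\sqrt m\,\sigma=\gamma\eta/4$. Taking $x=y$ and using (3), the increase is at least
$$h^Te+\gamma\eta-2\eta^2-\frac{\gamma\eta}2\ \ge\ \frac{\gamma\eta}4-2\eta^2\ =\ \frac{\gamma^2}{128}.\qquad∎$$

The next two operations keep the weights and multipliers of the reserve bounded.

**Lemma 11 (Exchange).** *If $t_j\ge L$ for some $j\in C$, we can increase $\Phi$ by at least $\log2$.*

*Proof.* Move $j$ to the core and set $r_j=1$. By Lemma 6, $D$ is multiplied by at least $1+t_j-\tau_j\ge L$.

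If the core now has $n+k+1$ elements, recompute the Lewis matrix. Some $i$ in the core then has $\tau_i\le n/(n+k+1)=1-1/\rho$. Move $i$ to the reserve and set $r_i=0$. This multiplies $D$ by at least $1-\tau_i\ge1/\rho$.

The weights are unchanged, the total penalty has not grown, and $L/\rho=2$. ∎

**Lemma 12 (Damping).** *If $t_j<L$ and $r_j>5\gamma$ for some $j\in C$, we can increase $\Phi$ by at least $\gamma L$.*

*Proof.* Decrease $r_j$ by $\gamma$. Since $\pi'\ge3\gamma/\theta=3L$ on $[4\gamma,\infty)$, the penalty falls by at least $3\gamma L$. By Lemma 6, $\log D$ changes by at least $\log(1-\gamma t_j)\ge-2\gamma L$. ∎

The next lemma is our rule for deleting cuts. It does not require any cut to be unimportant.

**Lemma 13 (Concentration).** *Suppose $|C|\ge n+k+1$, and that $t_j<L$ and $r_j\le5\gamma$ for all $j\in C$. Then we can either increase $\Phi$ by at least $\theta/4$, or delete a cut without decreasing $\Phi$.*

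*Proof.* For $j\in C$, put $p_j=r_j+\theta t_j\le6\gamma$. For $\xi\in\mathbb{R}^C$, put $F(\xi)=\sum_{j\in C}\xi_jp_ju_ju_j^T$. The subspace
$$W=\Big\{\xi\in\mathbb{R}^C:\sum_{j\in C}\xi_ju_j=0\Big\}$$
has dimension at least $|C|-n\ge|C|/\rho$. The positive semidefinite form $\|F(\xi)\|_F^2$ has trace $\sum_jp_j^2\le36\gamma^2|C|$. Hence every orthonormal basis of $W$ contains a vector $\xi$ with
$$\|F(\xi)\|_F\le6\gamma\sqrt\rho=12\rho^{3/2}\theta.$$

For $0<\alpha\le1$ and $j\in C$, consider
$$w_j'=w_j(1+\alpha\xi_j/t_j),\qquad r_j'=r_j+\alpha\theta\xi_j,$$
with the core unchanged. Since $\xi\in W$, the weighted normals still sum to zero. Also $|r_j'|\le5\gamma+\theta\le1$. We have
$$w_j'r_j'\|M^{-1}a_j\|=(t_j+\alpha\xi_j)(r_j+\alpha\theta\xi_j)=\tau_j+\alpha\xi_jp_j+\alpha^2\theta\xi_j^2.$$
So the matrix in Lemma 8 is $E=\alpha F(\xi)+\alpha^2\theta\sum_j\xi_j^2u_ju_j^T$. As $\|\xi\|=1$,
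$$\mathrm{tr}\,E=\alpha\,\mathrm{tr}\,F(\xi)+\alpha^2\theta,\qquad\|E\|_F^2\le169\rho^3\theta^2\alpha^2\le\frac{\alpha^2\theta}4.$$
The Lipschitz bound on $\pi'$ shows that the total penalty grows by at most $\alpha\theta\sum_j\pi'(r_j)\xi_j+\alpha^2\theta/2$. Therefore, as long as $w'\ge0$, passing to $(w',|r'|)$ increases $\Phi$ by at least
$$\alpha\ell(\xi)+\frac{\alpha^2\theta}4,\qquad\text{where}\quad\ell(\xi)=\mathrm{tr}\,F(\xi)-\frac n\beta\sum_{j\in C}\frac{\xi_jw_j}{t_j}s_j(0)-\theta\sum_{j\in C}\pi'(r_j)\xi_j.$$

Since $\ell$ is linear, we can choose the sign of $\xi$ so that $\ell(\xi)\ge0$. Take the largest $\alpha\le1$ for which $w'\ge0$. Either $\alpha=1$ and the increase is at least $\theta/4$, or some weight becomes zero. In both cases we delete all cuts of weight zero. This leaves $\Psi$ unchanged and does not increase the penalty. ∎

### 6.3 Bounding the Volume

As in Naszódi's argument [17], we select $n$ cuts with a large determinant and then close off their cone with $n$ further cuts.

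**Lemma 14 (Extraction).** *Given any state with $m$ cuts, we can select in $m^{O(1)}$ operations at most $2n$ of them whose intersection has volume at most $(5m/n)^ne^{-\Psi}$.*

*Proof.* Let $v_j=w_ja_j$ and $G=\sum_jv_jv_j^T$. By (2), $M=\sum_jv_j(r_ju_j)^T$. The Cauchy–Binet formula, Cauchy–Schwarz and the AM–GM inequality give
$$(\det M)^2\le\det G\cdot\det\Big(\sum_jr_j^2u_ju_j^T\Big)\le(m/n)^n\det G.$$
The numbers $v_j^TG^{-1}v_j$ sum to $n$. Removing the vector with the smallest such number therefore multiplies $\det G$ by at least $1-n/m$. Repeat this until a set $J$ of $n$ vectors remains, and let $\Delta$ be the absolute value of their determinant. Then
$$\Delta\ge\binom mn^{-1/2}(\det G)^{1/2}\ge\Big(\frac n{\sqrt e\,m}\Big)^n\det M.$$

Let $f=\sum_{j\notin J}w_js_j=\beta-\sum_{j\in J}w_js_j$. We reduce the first sum to at most $n$ terms without increasing it. While it has more than $n$ terms, choose a nonzero dependency $\sum_j\nu_ja_j=0$ supported on at most $n+1$ of them. Choose its sign so that the constant $\sum_j\nu_js_j$ is nonpositive.

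- If $\nu\ge0$, the cuts in its support intersect in a set of volume zero. We output these cuts, of which there are at most $n+1\le2n$.
- Otherwise, we add a positive multiple of $\nu$ to the coefficients until one of them vanishes.

If the first case never occurs, we end with at most $n$ cuts that together imply $f\ge0$. Together with the cuts in $J$, they define a subset of
$$\Big\{x:\ s_j(x)\ge0\text{ for all }j\in J,\ \ \sum_{j\in J}w_js_j(x)\le\beta\Big\}.$$
If $\beta\le0$, this set has volume zero. Otherwise it is a simplex of volume
$$\frac{\beta^n}{n!\,\Delta}\le\Big(\frac{e^{3/2}m}n\Big)^n\frac{(\beta/n)^n}{\det M}\le(5m/n)^ne^{-\Psi}.\qquad∎$$

### 6.4 The Algorithm

Call a state with $\beta>0$ *stable* if none of steps 1–4 below applies to it. A stable state has $|C|\le n+k$, so it has at most $2n+2k$ cuts. It also satisfies $\|e\|\le\sigma$.

> **Algorithm 1.**
>
> Start with the cuts $R-x_i$ in the core, with multiplier $1$, and the cuts $R+x_i$ in the reserve, with multiplier $0$. Give every cut weight $1$.
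>
> While $\Phi<n\log(20\sqrt n/\epsilon)$, perform the first step that applies:
>
> 1. If some $j\in C$ has $t_j\ge L$, exchange (Lemma 11).
> 2. If some $j\in C$ has $r_j>5\gamma$, damp (Lemma 12).
> 3. If $|C|\ge n+k+1$, concentrate (Lemma 13).
> 4. If $\|e\|>\sigma$, center (Lemma 9).
> 5. Query the center $y$. If the oracle accepts, output $y$. Otherwise add the returned cut (Lemma 10).
>
> Output the cuts selected by Lemma 14.

### 6.5 Guarantees of the Algorithm

*Proof of Theorem 1.* The oracle is called only at stable states, so the budget is $2n+2k$. In particular, $m\le2n+2k+1\le4n$ at all times. Every oracle cut satisfies (3), because $s(y)\le0$.

When the loop ends, Lemma 14 and $\Psi\ge\Phi$ show that the output polytope has volume at most $20^ne^{-\Phi}\le(\epsilon/\sqrt n)^n$. A ball of radius $\epsilon$ contains a cube of side $2\epsilon/\sqrt n$, so no such ball fits in the polytope.

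Let $g=\gamma^2/(256n)$. By Lemmas 9–13, each insertion increases $\Phi$ by at least $\gamma^2/128$. Every other step either increases $\Phi$ by at least $g$, or deletes a cut without decreasing $\Phi$.

Whenever a new Lewis matrix is needed, we apply part 4 of Lemma 6 with $\zeta=g/(8n)$ and replace $r_j$ by $\tilde c_j/w_j$. This gives a valid state with an exact Lewis matrix. The multipliers do not increase, so neither does the penalty, and $\log D$ falls by at most $n\zeta$. This happens at most twice per step and so costs at most $g/4$ per step.

Initially $M=I$, $\beta=2nR$ and $\Phi=-n\log(2R)$. Consider any moment at which the loop condition still holds. Suppose there have been $N_1$ insertions and $N_2$ other steps that deleted no cut. There have been at most $2n+N_1$ deleting steps. Hence
$$\frac{\gamma^2}{128}N_1+gN_2-\frac g4(2N_1+N_2+2n)\le n\log\frac{40\sqrt nR}\epsilon.$$
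This gives $N_1=O(\gamma^{-2}n\log\kappa)=O(\rho^4n\log\kappa)$ and $N_2=O(\rho^4n^2\log\kappa)$.

All quantities in a step can be computed from the cuts, the weights, the multipliers and the inner products $a_i^TM^{-2}a_j$. This takes $n^{O(1)}$ arithmetic operations and scalar square roots. Between calls, it suffices to store with each cut its weight, its multiplier, its coefficient in $M^2$, and whether it is in the core. ∎

# Part II: Smaller Budgets

## 7 Methods with Fewer than $2n$ Cuts

Both lower bounds take $K=\emptyset$, so that every cut through the query is a valid answer. They allow the method to use the box at no cost.

*Proof of Theorem 2.* **Part 1.** At a query $y$, the list has at most $n-1$ oracle cuts. Choose a unit vector $a$ orthogonal to their normals, with its sign chosen so that $a^Ty\le0$. Return $s(x)=a^T(x-y)$.

The normals $a_j$ of the listed oracle cuts are then always orthonormal, and each of these cuts contains $\{x:a_j^Tx\ge0\}$. The ball of radius $\epsilon$ around $\epsilon\sum_ja_j$ satisfies all of them. It lies in the box because $\epsilon(\sqrt n+1)\le R$.

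**Part 2.** The oracle returns only lower cuts $x_i\ge l$ and upper cuts $x_i\le u$. After $t$ calls it maintains two invariants for the listed oracle cuts:

- Every lower cut has $l\le2\epsilon t$, and every upper cut has $u\ge-2\epsilon t$.
- Any lower cut and upper cut on the same coordinate satisfy $u-l\ge2\epsilon$.

Deletions preserve both. There are $2n$ types of cut, so at each query $y$ some type is missing from the listed oracle cuts. By symmetry, suppose there is no upper cut on coordinate $i$. Let $l^*$ be the maximum of $0$ and the listed lower bounds on that coordinate.

If $y_i\ge l^*+2\epsilon$, return $x_i\le y_i$. This upper bound is positive and exceeds every listed lower bound on the coordinate by at least $2\epsilon$. Otherwise return $x_i\ge y_i$. This lower bound is less than $2\epsilon(t+1)$, and no upper cut on the coordinate is listed. In both cases the invariants are preserved.

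As long as $2\epsilon(t+1)\le R$, the listed cuts and the box define a product of intervals of length at least $2\epsilon$. This region contains a ball of radius $\epsilon$, so the method has not finished.

**Part 3.** This is the standard projection argument. Scale all cuts to have unit normals, and start from the empty list. Let $Q$ be the set of points at which every listed cut is at least $\epsilon$. If $Q$ misses the box, the method has finished.

Otherwise let $y$ be the point of $Q$ with the smallest norm. By the optimality conditions and Carathéodory's theorem for cones, $y$ remains the minimizer for a sublist of at most $n$ cuts. Keep this sublist and query $y$.

After the answer is appended, every $x$ in the new set $Q$ has $\|x-y\|\ge\epsilon$. By the optimality of $y$,
$$\|x\|^2\ge\|y\|^2+\|x-y\|^2\ge\|y\|^2+\epsilon^2.$$
After more than $nR^2/\epsilon^2$ calls, $Q$ therefore misses the box. ∎

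**Remark 15.** Against a deterministic method that never repeats a query, these adversaries define a fixed function from queries to cuts. Some assumption of this kind is necessary. With a fixed oracle and unlimited side memory, a method could first solve the problem and then repeat the at most $n+1$ queries that its certificate needs. Theorem 1 holds for every oracle and uses no such memory.

# Part III: Quantitative Helly Theorems

## 8 Selecting $2n$ Sets

We run the steps of Algorithm 1 on the given halfspaces and add any halfspace that satisfies (3). When there is none, $P$ contains an ellipsoid defined by the same matrix $M$ that bounds the volume in Lemma 14.

*Proof of Theorem 3.* Let $P$ be defined by $N$ cuts. Since $P$ is nonempty and bounded, their normals span $\mathbb{R}^n$ and have a linear dependency with strictly positive coefficients. Use these coefficients as weights, and put every cut in the reserve with multiplier $\gamma$. This is a state.

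Fix $k$ and apply steps 1–4 of Algorithm 1 with exact Lewis matrices. Whenever the state is stable and one of the $N$ cuts satisfies (3), add a copy of that cut by Lemma 10.

This process stops. Every cut is positive on the interior of $P$, so $\beta>0$ throughout. The number of cuts never exceeds $m_0=\max(N,4n)$. Lemma 14 then gives $\mathrm{vol}(P)\le(5m_0/n)^ne^{-\Phi}$, so $\Phi$ is bounded above. Every step that deletes no cut increases $\Phi$ by at least a fixed positive amount. The number of deletions is at most $N$ plus the number of insertions.

The final state is stable, so it has at most $2n+2k\le4n$ cuts. All $N$ original cuts violate (3) at its center $y$. Since $|a^T(x-y)|\le\|M^{-1}a\|\,\|M(x-y)\|$, it follows that
$$\Big\{x:\ \|M(x-y)\|\le\frac{\gamma\beta}{2n}\Big\}\subseteq P.\tag{4}$$

For part 1, take $k=n-1$, so that $\rho=2$ and $\gamma=1/2000$. The unit ball has volume at least $(2/\sqrt n)^n$, so (4) gives $\mathrm{vol}(P)\ge(\gamma/\sqrt n)^ne^{-\Psi}$. Lemma 14 selects at most $2n$ cuts whose intersection has volume at most $20^ne^{-\Psi}$. The ratio is at most $(40000\sqrt n)^n$.

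For part 2, take $k=\lfloor\delta n/2\rfloor$, so that $\r\le3/\delta$. Let $Q$ be the intersection of the cuts in the final state. For $x\in Q$, the transpose of (2) gives
$$\|M(x-y)\|=\Big\|\sum_jr_jw_j\big(s_j(x)-s_j(y)\big)u_j\Big\|\le\sum_jw_j\big(s_j(x)+s_j(y)\big)=2\beta.$$
By (4), $Q-y\subseteq(4n/\gamma)(P-y)$. Finally, $4/\gamma=2000\rho^2\le18000/\delta^2$. ∎

**Corollary 16.** *If a finite family of convex sets in $\mathbb{R}^n$ has an intersection of volume $1$, then at most $2n$ of its members have an intersection of volume at most $2(40000\sqrt n)^n$.*

*Proof.* Boundaries of convex sets have volume zero, so we may assume the sets are closed. Their intersection is convex with finite positive volume, so it is compact. Write each member as an intersection of countably many closed halfspaces. By compactness and convexity, finitely many of these halfspaces already have a bounded intersection. By continuity of measure, finitely many have an intersection of volume at most $2$. Apply Theorem 3, and replace each selected halfspace by a member of the family that it contains. ∎

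**Remark 17 (Tightness, after [17]).** Take finitely many halfspaces $\{x:v_j^Tx\le1\}$, with $\|v_j\|=1$, whose intersection has at most twice the volume of the unit ball. That volume is at most $2(2\pi e/n)^{n/2}$.

Vaaler's theorem [20] states that every $n$-dimensional central section of $[-1,1]^m$ has volume at least $2^n$. So for any subfamily of at most $2n$ halfspaces with a bounded intersection, the set $\{x:|v_j^Tx|\le1\text{ for all selected }j\}$ has volume at least
$$2^n\det\Big(\sum_jv_jv_j^T\Big)^{-1/2}\ge2^{n/2}.$$
The ratio in Corollary 16 must therefore be at least $\frac12(n/(\pi e))^{n/2}$.

## 9 Discussion

Theorems 1 and 2 give three regimes for an adaptive oracle and small $\epsilon$. Below budget $n$, no method is guaranteed to finish. From $n$ to $2n-1$, the number of calls is polynomial in $R/\epsilon$. From $2n$ on, it is logarithmic.

Our gain is in the number of cuts. We do not match the nearly cubic overhead of [14, 12], our constants are large, and we have not analyzed bit complexity.

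### 9.1 Open Problems

We do not know whether $O(n\log\kappa)$ calls are possible with exactly $2n$ cuts. Our bound there is $O(n^5\log\kappa)$, and we have no lower bound beyond the one for unlimited budgets. For budgets between $n$ and $2n-1$, the exponent of $R/\epsilon$ lies between $1$ and $2$, and we have not determined it.
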